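# Tight Convergence Rate of Stochastic Pooling with Constant Step Sizes for Multi-instance Deep AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the worst-case iteration complexity of MIDAM, the stochastic pooling algorithm of Zhu et al. (2023) for multi-instance deep AUC maximization. Suppose that each class has $D$ bags, and that an iteration samples $S\le D/2$ bags per class and $B$ instances, at most half a bag, from each. For bounded, Lipschitz and smooth instance scores, we show that the algorithm finds an $\epsilon$-stationary point in

$$O\Big(\frac1{S\epsilon^4}+\frac{D}{SB\epsilon^3}+\frac{D}{S\epsilon^2}\Big)$$

iterations, whereas the published bound is $O(D/(SB\epsilon^4))$. We prove a matching lower bound for MIDAM, with no logarithmic gap, using models with one parameter. It covers all constant hyperparameters whose learning rate is at most one eighth of the momentum averaging weight, and any output iterate whose index is independent of the run. It assumes small $\epsilon$, $8\le D\le\exp(\epsilon^{-1/5})$, margin at most $1/2$ and, for smoothed-max pooling, temperature at most $1/10$. Finally, for smoothed-max pooling we give an estimator that uses the same samples and removes the middle term.

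## 1. Introduction

Deep AUC maximization (DAM) trains a network to rank positive examples above negative ones (Yuan et al., 2021). In multi-instance learning, an example is a bag of instances, such as the slices of a scan, and its prediction is pooled over the bag. Zhu et al. (2023) proposed MIDAM for bags that are too large to process at once. It reads a few instances from a few bags and keeps a moving average for every bag in place of the exact pooled statistic.

Their analysis makes every moving average $\epsilon$-accurate. This requires an averaging weight of order $\epsilon^2$. Since a bag is visited only once in $D/S$ iterations, the resulting bound multiplies $\epsilon^{-4}$ by the number of bags. The same product appears in the most recent general analysis of such estimators that we know (Jiang et al., 2026).

However, an upper bound does not tell us whether the algorithm pays this price. We show that it pays less. The moving averages need only be $\sqrt\epsilon$-accurate, because their first-order errors cancel across bags and iterations. What survives is a second-order bias and a delay, and we construct data sets on which each costs as much as our analysis allows.

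Our results, all for bounded, Lipschitz and smooth scores, are as follows.

- We prove a three-term convergence rate for MIDAM with smoothed-max or attention-based pooling. The number of bags does not multiply $\epsilon^{-4}$ (Theorem 1).
- We prove that this rate is tight for MIDAM in the accuracy, both class sizes, the bag size and all batch sizes (Theorem 2). This holds for constant hyperparameters, under the restrictions on momentum, output, class sizes, margin and temperature listed in the abstract.
- For smoothed-max pooling, we remove the $\epsilon^{-3}$ term by storing $O(\log(1/\epsilon))$ numbers per bag (Theorem 3). That term is therefore a cost of the moving average rather than of the sampling scheme.

## 2. Related Works

**Multi-instance DAM.** The min-max margin objective is due to Yuan et al. (2021), and attention-based pooling to Ilse et al. (2018). Zhu et al. (2023) introduced the problem and the algorithm studied here. Hu et al. (2023) treat a non-smooth partial-AUC variant.

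**Coupled compositional optimization.** MIDAM builds on the blockwise moving averages of Wang & Yang (2022). With $D$ blocks, Jiang et al. (2026) obtain $O(D\epsilon^{-4})$ for moving averages, and $O(\epsilon^{-4})$ when the outer gradients are linear, which excludes both poolings. The MSVR estimator (Jiang et al., 2022; 2026) adds a drift correction. It attains $O(\epsilon^{-4}+D\epsilon^{-3})$, or $O(D\epsilon^{-3})$ when gradients are also variance-reduced. These results need only Lipschitz outer gradients. We also use bounded samples and a bounded third outer derivative, which both poolings provide. Hu et al. (2020) and He & Kasiviswanathan (2023) control plug-in bias through large inner batches and extrapolation. Wei et al. (2026) study convex log-sum-exp objectives.

**Stochastic approximation and lower bounds.** Several of our tools are known. Biases proportional to a constant step size were analyzed by Dieuleveut et al. (2020). Chen et al. (2021) and Han et al. (2024) use additional smoothness to weaken the coupling between an iterate and one tracked quantity. Our virtual iterates follow Stich & Karimireddy (2020). Estimating a power series by products of independent samples is standard (e.g., Ghadimi & Wang, 2018). Drori & Shamir (2020) prove $\epsilon^{-4}$ lower bounds for SGD, and Arjevani et al. (2023) prove them for general algorithms under bounded variance. Neither involves per-bag estimators, which cause our other two terms.

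## 3. Preliminaries

**Notations.** There are $D_+$ positive and $D_-$ negative bags $\mathcal X_i$, each with $N$ instances. The model is $w\in\mathbb R^d$. We write $\hat{\mathbb E}_\pm$ for the average over a class. The batch sizes are $1\le S_\pm\le D_\pm$ and $1\le B\le N$. Define

$$p=\min_\pm\frac{S_\pm}{D_\pm},\qquad q=\frac1B-\frac1N,\qquad V=\max_\pm\Big(\frac1{S_\pm}-\frac1{D_\pm}+\frac q{S_\pm}\Big).$$

**Pooling.** The prediction for bag $i$ is $h_i(w)=f(Z_i(w))$, where $Z_i(w)$ is the mean of $Z(w;x)$ over $x\in\mathcal X_i$.

- Smoothed-max pooling has $Z=e^{\phi(w;x)/\tau}$ and $f(s)=\tau\log s$.
- Attention-based pooling has $Z=(e^{g(w;x)}\delta(w;x),\,e^{g(w;x)})$ and $f(s)=\sigma(s_1/s_2)$, where $\sigma$ is the sigmoid.

**Deep AUC Maximization.** Fix a margin $c\in(0,1]$. Put $\bar h_\pm=\hat{\mathbb E}_\pm h_i$ and $W=(w,a,b)$. The dual variable of the min-max margin objective has optimal value $\alpha^*(w)=[c+\bar h_-(w)-\bar h_+(w)]_+$, and the primal objective is

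$$\Phi(W)=\hat{\mathbb E}_+(h_i(w)-a)^2+\hat{\mathbb E}_-(h_i(w)-b)^2+\tfrac12\alpha^*(w)^2 .$$

The objective of the model alone is $\Psi(w)=\min_{a,b}\Phi(w,a,b)$. Since $\Psi=\Phi-(a-\bar h_+)^2-(b-\bar h_-)^2$,

$$\nabla\Psi=\nabla_w\Phi+\partial_a\Phi\,\nabla\bar h_++\partial_b\Phi\,\nabla\bar h_- .\tag{1}$$

## 4. Multi-instance DAM

### 4.1 Moving-average Pooling Estimators

We restate the momentum version of MIDAM. The estimator of $Z_i$ available at the start of iteration $t$ is $s_i^t$. The momentum averaging weight $\theta$ is $1-\beta_1$ in the original pseudocode. Let

$$\psi_i^t(s)=\begin{cases}\big(2(f(s)-a^t)-\alpha^t\big)\nabla f(s)&\text{for a positive bag,}\\ \big(2(f(s)-b^t)+\alpha^t\big)\nabla f(s)&\text{for a negative bag.}\end{cases}$$

**Algorithm 1 (MIDAM).** Set $v^{-1}=0$. For $t=0,1,\dots$:

1. Draw sets $\mathcal S_\pm^t$ of $S_\pm$ bags, and $B$ instances from each, uniformly without replacement. Let $I_i^t$ indicate that bag $i$ was drawn. Let $\hat Z_i^t$ and $\nabla\hat Z_i^t$ be its mini-batch means of $Z(w^t;\cdot)$ and $\nabla Z(w^t;\cdot)$.
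2. With $\hat h_\pm^t=S_\pm^{-1}\sum_{i\in\mathcal S_\pm^t}f(s_i^t)$, form
$$G^t=\Big(\sum_\pm\frac1{S_\pm}\sum_{i\in\mathcal S^t_\pm}\nabla\hat Z_i^t\,\psi_i^t(s_i^t),\ \ 2(a^t-\hat h_+^t),\ \ 2(b^t-\hat h_-^t)\Big).$$
3. Set $s_i^{t+1}=s_i^t+\gamma I_i^t(\hat Z_i^t-s_i^t)$.
4. Set $v^t=(1-\theta)v^{t-1}+\theta G^t$ and $W^{t+1}=W^t-\eta v^t$.
5. Set $\alpha^{t+1}=[(1-\eta')\alpha^t+\eta'(c+\hat h_-^t-\hat h_+^t)]_+$.

### 4.2 Product Pooling Estimators

For smoothed-max pooling, Step 2 uses $s_i$ only through $f(s_i)$, $f'(s_i)$ and $(ff')(s_i)$, and it is affine in these three values. Put $\ell(s)=1-e^{-1/\tau}s$. Then

$$f=1+\tau\log(1-\ell),\qquad f'=\frac{\tau e^{-1/\tau}}{1-\ell}.$$

So each $\varphi\in\{f,f',ff'\}$ has an expansion $\sum_{j\ge0}\varphi_j\ell^j$ with $|\varphi_j|=O(1+j)$.

We estimate the powers of $\ell$ directly. Bag $i$ stores $P_{i,1},\dots,P_{i,J}$, initially zero, and $P_{i,0}\equiv1$. When the bag is drawn, Step 3 becomes

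$$P_{i,j}^{t+1}=\ell(\hat Z_i^t)\,P_{i,j-1}^t\qquad(1\le j\le J).\tag{2}$$

Step 2 uses $\sum_{j\le J}\varphi_jP_{i,j}^t$ in place of $\varphi(s_i^t)$.

**Computational Costs:** The forward and backward passes are those of MIDAM. The overhead is $J$ stored numbers per bag and $O(J)$ scalar operations per sampled bag.

## 5. Convergence Analysis

**Approach of Analysis.** The sampling error of $s_i$ has size $\sqrt{\gamma q}$. We expand the gradient estimator in this error. The linear term, averaged over a class, is a moving average of martingale differences, so it behaves like ordinary gradient noise. The quadratic term is a bias of size $\gamma q$.

For the lower bound we isolate three effects. Noise forces $\eta V\lesssim\epsilon^2$. With many bags, bias forces $\gamma q\lesssim\epsilon$. Finally, where the loss is concave in $s_i$, an outdated estimator pulls the model toward its past. The model then descends a slope of size $\epsilon$ at speed $O(\epsilon\min\{\eta,\gamma p\})$, and a larger learning rate does not help.

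**Definition 1.** A random point $W$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(W)\|^2\le\epsilon^2$.

**Assumption 1.** For smoothed-max pooling, $\phi\in[0,1]$. For attention-based pooling, $|g|,|\delta|\le C_0$. The gradients and Hessians of these scores have norm at most $C_0$. Here $C_0\ge4$ is fixed.

This is the assumption of Zhu et al. (2023). Our constants, including those hidden by $O$, $\lesssim$ and $\asymp$, depend only on $C_0$, $\tau$ and $c$.

All values of $Z$ lie in a compact convex set $\mathcal K$ on which $f$ is smooth and $[0,1]$-valued. It is $[1,e^{1/\tau}]$ for smoothed-max pooling and $\{s:e^{-C_0}\le s_2\le e^{C_0},\,|s_1|\le C_0s_2\}$ for attention-based pooling. We start from any $s_i^0\in\mathcal K$, $a^0,b^0\in[0,1]$ and $\alpha^0\in[0,2]$. The start is *exact* if $s_i^0=Z_i(w^0)$ and $(a^0,b^0,\alpha^0)=(\bar h_+,\bar h_-,\alpha^*)(w^0)$. Throughout, $\gamma,\theta,\eta'\in(0,1]$ and

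$$T_\epsilon=\frac V{\epsilon^4}+\frac q{p\,\epsilon^3}+\frac1{p\,\epsilon^2}.$$

**Theorem 1.** *Under Assumption 1 there is $c_1\in(0,1/8]$ such that, if $0<\eta\le c_1\min\{\gamma p,\theta,\eta'\}$, Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(W^t)\|^2\lesssim\frac1{\eta T}+\eta'V+(\gamma q)^2 .$$

*Hence, for $\epsilon\le1$, suitable choices $\gamma\asymp\min\{1,\epsilon/q\}$, $\eta'\asymp\min\{\gamma p,\epsilon^2/V\}$, $\eta=c_1\eta'$ and any $\theta\ge\eta'$ make a uniformly random iterate $\epsilon$-stationary with $T=O(T_\epsilon)$.*

**Theorem 2.** *Consider either pooling. Let $c\le1/2$, and let $\tau\le1/10$ for smoothed-max pooling. There are $c_2,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $8\le D_\pm\le\exp(\epsilon^{-1/5})$, and let $S_\pm,N,B$ be arbitrary. Take any constant hyperparameters with $0<\eta\le\theta/8$, and any random index $R\le c_2T_\epsilon$ independent of the run. Then there is a problem with $d=1$ satisfying Assumption 1 on which Algorithm 1, from an exact start, has*

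$$\mathbb E\,\Psi'(w^R)^2\ge4\epsilon^2\qquad\text{and}\qquad\mathbb E\|\nabla\Phi(W^R)\|^2\ge2\epsilon^2 .$$

**Remark:** The condition $\eta\le\theta/8$ holds for the step sizes in the proof of Zhu et al. (2023) and for the initial ones in their experiments. Theorem 2 covers the last iterate and allows any burn-in. Since it bounds $\Psi'$, recomputing $a$ and $b$ after training does not avoid it.

**Remark:** For equal class and batch sizes with $S\le D/2$ and $B\le N/2$, the quantity $T_\epsilon$ has the order displayed in the abstract. The published bound divided by $T_\epsilon$ is then of order $\min\{D/B,\ 1/\epsilon,\ 1/(B\epsilon^2)\}$. For fixed $B$, it is loose by a factor $\min\{D,1/\epsilon\}$. Conversely, in the setting of Theorem 2 its factor $1/B$ cannot hold uniformly in $B$. Enlarging $B$ beyond $\min\{D\epsilon,1/\epsilon\}$ gains only a constant.

**Theorem 3.** *Let $\epsilon\le1/2$. For smoothed-max pooling under Assumption 1, use the estimators (2) with suitable $J=O(\log(1/\epsilon))$, $\eta'\asymp\min\{p,\epsilon^2/V\}$, $\eta\asymp\eta'$ and any $\theta\ge\eta'$. Then a uniformly random iterate is $\epsilon$-stationary with*

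$$T=O\Big(\frac V{\epsilon^4}+\frac1{p\,\epsilon^2}\Big).$$

**Remark:** The table compares rates for $D_\pm=D$, $S_\pm=B=1$ and $N\ge2$. Its lower bounds carry the restrictions of Theorem 2. For $D\ll1/\epsilon$, the third row remains the best.

| Method | Iterations | At $D=\epsilon^{-2}$ |
|---|---|---|
| Moving averages (Zhu et al., 2023; Jiang et al., 2026) | $O(D\epsilon^{-4})$ | $O(\epsilon^{-6})$ |
| MSVR with momentum | $O(\epsilon^{-4}+D\epsilon^{-3})$ | $O(\epsilon^{-5})$ |
| MSVR with variance-reduced gradients | $O(D\epsilon^{-3})$ | $O(\epsilon^{-5})$ |
| MIDAM (Theorems 1 and 2) | $\Theta(\epsilon^{-4}+D\epsilon^{-3})$ | $\Theta(\epsilon^{-5})$ |
| Product estimators, smoothed-max (Theorem 3) | $O(\epsilon^{-4}+D\epsilon^{-2})$ | $O(\epsilon^{-4})$ |

## 6. Conclusions

In the setting of Theorem 2, we have determined the iteration complexity of MIDAM up to a constant. Its three terms come from noise, bias and delay. For smoothed-max pooling, the bias term can be removed without more samples. The lower bound is specific to MIDAM. It does not address scheduled or adaptive steps, heavier momentum, averaged iterates or data-dependent output selection. We have not tracked the dependence on $\tau$ and $C_0$.

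## A. Technical Lemmas

Let $\mathcal F_t$ be the history before the sampling in iteration $t$, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. We may imagine that instance batches are drawn for all bags, independently of the bag batches. Sequences vanish at negative times. Write

$$(\pi*u)^t=\sum_{l\ge0}\pi_lu^{t-l},\qquad(\mathcal E_\nu u)^t=\sum_{k<t}\nu(1-\nu)^{t-1-k}u^k,\qquad\langle u\rangle^2=\frac1T\sum_{t<T}\mathbb E\|u^t\|^2 .$$

Convolution with a probability distribution, and in particular $\mathcal E_\nu$, does not increase $\langle\cdot\rangle$.

**Lemma 1.** *The mean of $m$ draws without replacement from $n$ vectors of norm at most one has variance at most $2(1/m-1/n)$. For scalars, the centered mean is sub-Gaussian with this variance proxy. Consequently, the average of such vectors over the instances sampled from one class has variance at most $2V$.*

*Proof.* The case $m=n$ is trivial. Otherwise the variance is $\frac{n-m}{m(n-1)}$ times the population variance. Hoeffding (1963) gives the proxy $1/m$ for sampling without replacement. Applying it to the complement of the sample gives the proxy $(n-m)/m^2$. Use the first if $m\le n/2$ and the second otherwise. The last claim follows by conditioning on the sampled bags. ∎

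**Lemma 2.** *Let $\lambda>0$, $\nu\ge0$ and $\kappa=\nu+\eta\lambda\le\theta/4$. Suppose that $y^0=v^{-1}=0$ and*

$$v^t=(1-\theta)v^{t-1}+\theta(\lambda y^t+u^t),\qquad y^{t+1}=(1-\nu)y^t-\eta v^t .$$

*Then $y^{t+1}=-\frac\eta\kappa(\pi*u)^t$, where $\pi$ is a deterministic probability distribution with*

$$\sum_l\pi_l^2\le2\kappa,\qquad\sum_{l<4/\kappa}\pi_l\ge\frac12,\qquad\sum_{l<4/\kappa}\pi_l^2\ge\frac\kappa{20}.$$

*Proof.* Eliminating $v$ gives

$$y^{t+1}=(2-\nu_1-\nu_2)y^t-(1-\nu_1)(1-\nu_2)y^{t-1}-\eta\theta u^t,$$

where $\nu_1,\nu_2$ are the roots of $x^2-(\theta+\nu+\eta\theta\lambda)x+\theta\kappa$. The discriminant is at least $\theta^2-4\theta\kappa\ge0$. The vertex lies in $[\theta/2,\theta]$, and the value at $\theta$ is $\eta\theta\lambda(1-\theta)\ge0$. So the larger root $\nu_2$ lies in $[\theta/2,\theta]$, and $\nu_1=\theta\kappa/\nu_2\in[\kappa,2\kappa]$.

The formula holds with $\pi$ the convolution of the two geometric laws $\nu_j(1-\nu_j)^l$. Its largest atom is at most $\nu_1$ and its mean is at most $2/\kappa$. Markov's inequality and Cauchy–Schwarz finish the proof. ∎

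Taking $\lambda=2$ and $\nu=0$ shows that, whenever $\eta\le\theta/8$,

$$a^{t+1}=a^0+\big(\pi*(\hat h_+-a^0)\big)^t,\tag{3}$$

and similarly for $b$. Thus $a^t,b^t\in[0,1]$. Also $\alpha^t\in[0,2]$ and $s_i^t\in\mathcal K$, so $G^t$ is bounded.

Unrolling Step 3 gives the convex combination $s_i^t=\omega_{i*}^ts_i^0+\sum_{k<t}\omega_{ik}^t\hat Z_i^k$, where

$$\omega_{ik}^t=\gamma I_i^k\prod_{k<j<t}(1-\gamma I_i^j),\qquad\omega_{i*}^t=\prod_{j<t}(1-\gamma I_i^j).$$

**Lemma 3.** *(a) If each $u^k$ is $\mathcal F_k$-measurable and $\|u^k\|_{L^2}\le M$, then $\sum_k\omega_{ik}^t\|u^k\|$ has $L^2$ norm at most $M$.*

*(b) Let $\zeta_i^k$ be the centered mini-batch mean of bounded $\mathcal F_k$-measurable values in $\mathbb R$ or $\mathbb R^2$ attached to the instances of bag $i$. Then $\mathbb E\|\sum_k\omega_{ik}^t\zeta_i^k\|^4\lesssim(\gamma q)^2$.*

*Proof.* For (a), use Jensen's inequality and the independence of $\omega_{ik}^t$ from $\mathcal F_k$. For (b), condition on all bag batches. The weights become deterministic and satisfy $\sum_k(\omega_{ik}^t)^2\le\gamma$. The $\zeta_i^k$ remain martingale differences, with conditional variance proxy $O(q)$ in each coordinate. So each coordinate of the sum has proxy $O(\gamma q)$. ∎

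Call a sequence a *noise* if it has the form $u^t=\sum_j\lambda_jm_j^{t-l_j}$, where the coefficients and the delays $l_j\ge0$ are deterministic, $\sum_j|\lambda_j|\lesssim1$, and each $m_j^t$ is $\mathcal F_{t+1}$-measurable with

$$\mathbb E_tm_j^t=0,\qquad\|m_j^t\|\lesssim1,\qquad\mathbb E\|m_j^t\|^2\lesssim V.$$

Convolving a noise with a probability distribution gives a noise. For deterministic weights $\beta_k$, the inequalities of Doob and Minkowski give

$$\mathbb E\max_j\Big\|\sum_{k\le j}\beta_ku^k\Big\|^2\lesssim V\sum_k\beta_k^2 .\tag{4}$$

The *staleness* of bag $i$ is

$$\Lambda_i^t=\omega_{i*}^t+\sum_{k<t}\omega_{ik}^t\|W^t-W^k\|.$$

We also form this sequence with every $\gamma I_i^k$ replaced by one of the constants $\theta$, $\eta'$ or $\gamma S_\pm/D_\pm$. Let $\Lambda$ be the largest $\langle\cdot\rangle$-norm among all these sequences. It is finite.

**Lemma 4.** *Let $F_i(W,s)$ be vector-valued functions whose derivatives $\partial_sF_i$ are bounded and Lipschitz in $(W,s)$, uniformly in $i$, for $a,b\in[0,1]$ and $s\in\mathcal K$. Then, for either class,*

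$$\hat{\mathbb E}_\pm\big[F_i(W^t,s_i^t)-F_i(W^t,Z_i(w^t))\big]=U^t+r^t,$$

*where $U$ is a noise and $\langle r\rangle\lesssim\Lambda+\gamma q$.*

*Proof.* Let $D,S$ be the sizes for this class, and let $\nu=\gamma S/D$. Put

$$\zeta_i^k=\hat Z_i^k-Z_i(w^k),\qquad\xi_i^t=\sum_k\omega_{ik}^t\zeta_i^k,\qquad A_i(W)=\partial_sF_i(W,Z_i(w)).$$

The difference $s_i^t-Z_i(w^t)-\xi_i^t$ is both bounded and $O(\Lambda_i^t)$. By Taylor's theorem, the $i$-th bracket is therefore

$$A_i(W^t)\xi_i^t+O\big(\Lambda_i^t+\|\xi_i^t\|^2\big).$$

The coefficient $A_i(W^t)$ depends on the errors that it multiplies. We replace it by its value when each error was made, and define $\tilde\xi_i^t=\sum_k\omega_{ik}^tA_i(W^k)\zeta_i^k$. As $\zeta_i^k$ is bounded and $A_i$ is Lipschitz, $A_i(W^t)\xi_i^t=\tilde\xi_i^t+O(\Lambda_i^t)$.

Let $U^t=D^{-1}\sum_i\tilde\xi_i^t$. Then $U^0=0$ and $U^{t+1}=(1-\nu)U^t+\nu m^t$, where

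$$m^t=U^t+\frac1S\sum_{i\in\mathcal S^t}\big(A_i(W^t)\zeta_i^t-\tilde\xi_i^t\big).$$

This variable is bounded and has conditional mean zero. Its variance is $O(V)$ by Lemma 1. Hence $U=\mathcal E_\nu m$ is a noise. Lemma 3(b) bounds the remainder. ∎

## B. Proof of Theorem 1

Put $\mu=\min\{\gamma p,\theta,\eta'\}$ and $\mathcal R=\Lambda+\gamma q+\sqrt{\eta'V}$. The hidden constants below do not depend on $c_1$.

**The dual variable.** Let $Q=c+\bar h_--\bar h_+$. By Lemmas 1 and 4,

$$c+\hat h_-^k-\hat h_+^k=Q(w^k)+u^k+r^k,$$

where $u$ is a noise and $\langle r\rangle\lesssim\mathcal R$. Fix $t$ and let $e^k=\alpha^k-\alpha^*(w^t)$. The number $\alpha^*(w^t)$ is a fixed point of Step 5 with constant input $Q(w^t)$. Since $[\cdot]_+$ is monotone and 1-Lipschitz, $e^{k+1}$ lies between $0$ and

$$(1-\eta')e^k+\eta'\big(u^k+r^k+Q(w^k)-Q(w^t)\big).$$

Unroll this for $e$ and for $-e$. With $\beta_k=\eta'(1-\eta')^{t-1-k}$, we obtain

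$$|e^t|\le2(1-\eta')^t+\max_j\Big|\sum_{j\le k<t}\beta_ku^k\Big|+\sum_{k<t}\beta_k\big(|r^k|+|Q(w^k)-Q(w^t)|\big).$$

A tail sum is a difference of two initial sums, and $\sum_k\beta_k^2\le\eta'$. So (4) gives $\langle\alpha-\alpha^*(w)\rangle\lesssim\mathcal R$.

**The update direction.** The sequence $G^t-\mathbb E_tG^t$ is a noise. In $\mathbb E_tG^t$, replace $\alpha^t$ by $\alpha^*(w^t)$, which costs $O(|\alpha^t-\alpha^*(w^t)|)$. Then replace each $s_i^t$ by $Z_i(w^t)$ using Lemma 4. The result is $\nabla\Phi(W^t)$.

Momentum averaging preserves noises and does not enlarge remainders. It changes $\nabla\Phi(W^t)$ by at most a constant times the staleness at rate $\theta$. Therefore, with a new noise $u$ and remainder $r$,

$$W^{t+1}=W^t-\eta\big(\nabla\Phi(W^t)+u^t+r^t\big),\qquad\langle r\rangle\lesssim\mathcal R .$$

**Descent.** Let $n=\mathcal E_\eta u$ and $z=W+n$. Then $n^t$ is bounded and $\mathcal F_t$-measurable, and $\mathbb E\|n^t\|^2\lesssim\eta V$ by (4). Moreover,

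$$z^{t+1}=z^t-\eta\big(\nabla\Phi(W^t)+r^t+n^t\big).$$

The function $\Phi$ is nonnegative, and its gradient is Lipschitz when $a,b$ are bounded. So for small $c_1$,

$$\Phi(z^{t+1})\le\Phi(z^t)-\frac\eta2\|\nabla\Phi(z^t)\|^2+O(\eta)\big(\|r^t\|^2+\|n^t\|^2\big).$$

Summing over $t$ and using $\Phi(z^0)\lesssim1$ yields

$$\langle\nabla\Phi(W)\rangle+\eta^{-1}\langle z^{t+1}-z^t\rangle\lesssim(\eta T)^{-1/2}+\mathcal R .\tag{5}$$

**Staleness.** Fix a bag and let $\nu=\gamma\,\mathbb EI_i^t\ge\mu$. Put $H^t=\sum_{k<t}\omega_{ik}^t\|z^t-z^k\|^2$. Young's inequality gives

$$H^{t+1}\le(1+\nu/2)(1-\gamma I_i^t)H^t+(3/\nu)\|z^{t+1}-z^t\|^2 .$$

The first term has expectation at most $(1-\nu/2)\mathbb EH^t$. Hence $\langle\sqrt H\rangle\lesssim\nu^{-1}\langle z^{t+1}-z^t\rangle$.

By Lemma 3(a), passing from $z$ to $W$ costs $O(\sqrt{\eta V})$. Also $\mathbb E(\omega_{i*}^t)^2\le(1-\nu)^t$. The same argument applies to the deterministic rates. Using (5),

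$$\Lambda\lesssim\frac\eta\mu\big((\eta T)^{-1/2}+\mathcal R\big)+\sqrt{\eta V}+(\mu T)^{-1/2}.$$

For small $c_1$, the multiple of $\Lambda$ on the right can be absorbed. Thus $\mathcal R\lesssim(\eta T)^{-1/2}+\gamma q+\sqrt{\eta'V}$, and (5) proves the theorem. ∎

## C. Proof of Theorem 2

All problems below have $d=1$, $w^0=0$ and an exact start. For attention-based pooling we take $g\equiv0$. The second estimator coordinate then stays at 1, so we may treat $Z=\delta$ as a scalar and take $f=\sigma$.

One class is *active*. Every instance of the other class has the same constant prediction, so that class contributes nothing to the $w$-component $G_w$ of $G$. For the active class we write $D$, $S$, $\nu=\gamma S/D$ and $\psi^t$. We call its mean variable $a$ even if it is the negative class.

### C.1 Noise and Bias

**Lemma 5.** *There are constants $c_3,C_3>0$ such that the following hold.*

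*(a) On some problem, $\|\Psi'(w^t)\|_{L^2}\ge c_3\sqrt{\eta V}$ for all $t\ge C_3/\eta$.*

*(b) For either choice of active class, on some problem and for all $t\ge C_3/\min\{\eta,\nu\}$,*

$$\|\Psi'(w^t)\|_{L^2}\ge c_3\gamma q-C_3\big(\sqrt{\eta V}+\sqrt{\gamma q/D}\big).$$

*Proof.* **Construction.** Let $f(Z_\circ)=1/2$. Give the other class prediction $0.9$ if it is negative and $0.1$ if it is positive, and let $\alpha_\circ=c+0.4$. At $(s,a,\alpha)=(Z_\circ,1/2,\alpha_\circ)$,

$$\psi=\psi_\circ:=\mp\alpha_\circ f'(Z_\circ)\ne0,\qquad\partial_s^2\psi=6f'f''\mp\alpha_\circ f'''\ne0 .$$

The upper signs apply when the positive class is active. The second quantity equals $\pm\alpha_\circ/8$ for the sigmoid. For the logarithm it equals $-2\tau(3\tau\pm\alpha_\circ)/Z_\circ^3$, and $3\tau<\alpha_\circ$.

Let $\rho>0$ be a small constant. Until it is fixed, hidden constants do not depend on it. For $|w|\le1$, set

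$$Z(w;x)=Z_\circ+\frac{\rho w^2}{2\psi_\circ}+\rho^2\big(\chi_1(x)w+\chi_0(x)\big).$$

Here $|\chi_0|,|\chi_1|\le2$, the values $\chi_0$ have mean zero in every bag, and the values $\chi_1$ have mean zero over the class. Extend $Z$ to $\mathbb R$ by composing with a fixed smooth compactly supported map that is the identity on $[-1,1]$. For small $\rho$, Assumption 1 holds, and differentiation gives

$$\Psi'(w)=(1+O(\rho))\,\rho w\qquad(|w|\le1).\tag{6}$$

**Linear response.** By (3) and Steps 3 and 5, the triple $(s_i^t,a^t,\alpha^t)$ stays within $O(\rho)$ of $(Z_\circ,1/2,\alpha_\circ)$. So $G_w^t=\rho w^t+O(\rho^2)$ while $|w^t|\le1$. Lemma 2, with $\lambda=\rho$ and $\kappa=\eta\rho$, shows by induction that $|w^t|=O(\rho)\le1$ for all $t$.

Let $\hat\chi_{0,i}^t,\hat\chi_{1,i}^t$ denote mini-batch means. Put $\xi_i^t=\sum_k\omega_{ik}^t\hat\chi_{0,i}^k$ and $M=\sup_t\|w^t\|_{L^2}$. We have

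$$s_i^t=Z_\circ+\rho^2\xi_i^t+O\Big(\rho\sum_k\omega_{ik}^t|w^k|\Big).$$

By Lemma 3(a), $G_w^t=\rho w^t+\rho^2u^t+r^t$, where

$$u^t=\frac1S\sum_{i\in\mathcal S^t}\hat\chi_{1,i}^t\,\psi^t(Z_\circ+\rho^2\xi_i^t),\qquad\|r^t\|_{L^2}\lesssim\rho^2M .$$

Lemma 2 gives $\|w^{t+1}+\rho(\pi*u)^t\|_{L^2}\lesssim\rho M$. For small $\rho$ this implies $M\le2\rho\sup_k\|(\pi*u)^k\|_{L^2}$, and then

$$\|w^{t+1}\|_{L^2}\ge\rho\|(\pi*u)^t\|_{L^2}-O(\rho^2)\sup_k\|(\pi*u)^k\|_{L^2}.\tag{7}$$

Assign signs $\varsigma_i$ to the active bags, and signs $\varsigma'(x)$ to the instances within each bag. In each assignment use equally many $+1$ and $-1$, with one zero if the count is odd.

**(a)** Let the active class attain the maximum defining $V$. Take $\chi_0=0$ and $\chi_1=\varsigma_i+\varsigma'$. Then $u^t$ is a martingale difference. The variance formula in the proof of Lemma 1 shows that its variance is $\asymp V$. Hence

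$$\|(\pi*u)^t\|_{L^2}^2\asymp V\sum_{l\le t}\pi_l^2 .$$

This is always $O(\eta\rho V)$, and it is $\Omega(\eta\rho V)$ for $t\ge4/(\eta\rho)$. Fix $\rho$ small and apply (6) and (7).

**(b)** Take $\chi_1=\varsigma_i$. Take $\chi_0=\varsigma'$ in bags with $\varsigma_i=1$, and $\chi_0=0$ elsewhere. Taylor's theorem gives

$$\mathbb E_tu^t=\rho^2\,\partial_s\psi^t(Z_\circ)\,\frac1D\sum_i\xi_i^t+\rho^4\Xi^t,$$

where $\Xi^t$ has a fixed sign and $|\Xi^t|\asymp D^{-1}\sum_i(\xi_i^t)^2$. For $\varsigma_i=1$,

$$\mathbb E(\xi_i^{t+1})^2=\big(1-\nu(2-\gamma)\big)\mathbb E(\xi_i^t)^2+\nu\gamma\operatorname{Var}(\hat\chi_{0,i}^t),\qquad\operatorname{Var}(\hat\chi_{0,i}^t)\asymp q .$$

Thus $\mathbb E|\Xi^t|\gtrsim\gamma q$ for $t\ge1/\nu$. By Lemma 3(b), $\|\Xi^t\|_{L^2}\lesssim\gamma q$ for all $t$.

The $\xi_i^t$ are uncorrelated across bags, so their average has $L^2$ norm $O(\sqrt{\gamma q/D})$. The martingale differences $u^t-\mathbb E_tu^t$ contribute $O(\sqrt{\eta V})$ to $\pi*u$. Put $E=\sqrt{\eta V}+\sqrt{\gamma q/D}$. Then

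$$\sup_k\|(\pi*u)^k\|_{L^2}\lesssim\rho^4\gamma q+E .$$

Since $\Xi$ has a fixed sign and $\pi$ has at least half its mass below $4/(\eta\rho)$,

$$\|(\pi*u)^t\|_{L^2}\ge\Omega(\rho^4\gamma q)-O(E)\qquad\text{for }t\ge\frac4{\eta\rho}+\frac1\nu .$$

Again fix $\rho$ small and apply (6) and (7). ∎

### C.2 Delay

**Lemma 6.** *Let the active class attain $p$, so that $\nu=\gamma p$. For every $K\ge1$ there is $c_K>0$ such that the following hold for all sufficiently small $\epsilon$, depending on $K$.*

*(a) On some problem, $|\Psi'(w^t)|\ge4\epsilon$ surely for all $t\le c_K/(\eta\epsilon^2)$.*

*(b) If $\nu\le\eta$ and $\eta V\le K\epsilon^2$, then on some problem, with probability at least $1/2$, we have $|\Psi'(w^t)|\ge4\epsilon$ for all $t\le c_K\min\{1/(\nu\epsilon^2),T_\epsilon\}$.*

*Proof.* **Construction.** Every bag consists of identical instances. Form four groups of $\lfloor D/8\rfloor$ *oscillating* bags. Together they make up a fraction $\beta\in[1/4,1/2]$ of the class. The other active bags are *anchors*. For a small constant $\rho\le0.01$, the predictions are

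$$h_j(w)=h_{\rm o}+\rho\cos(w+j\pi/2)\quad(j=0,1,2,3),\qquad h_{\rm anchor}(w)=h_{\rm a}+\rho\sin(100\epsilon w/\rho),$$

with the following levels.

| Active class | $h_{\rm o}$ | $h_{\rm a}$ | Other class |
|---|---|---|---|
| Positive, either pooling | 0.95 | 0.65 | 0.1 |
| Negative, smoothed-max | 0.35 | 0.05 | 0.9 |
| Negative, attention-based | 0.05 | 0.35 | 0.9 |

Assumption 1 holds for small $\rho$ and $\epsilon$. Positive predictions always exceed negative ones by more than $c$, so $\alpha^t=\alpha^*=0$.

Both $\sum_jh_j$ and $\sum_jh_j^2$ are constant. Hence $\Psi$ equals $\beta(1-\beta)(h_{\rm o}-h_{\rm anchor}(w))^2$ plus a constant, and

$$|\Psi'(w)|\ge2\cdot\tfrac3{16}\cdot0.29\cdot100\epsilon\cos1\ge4\epsilon\qquad\text{for }|w|\le\frac\rho{100\epsilon}.\tag{8}$$

**(a)** Delete the cosine terms. Then (8) still holds and $|G_w^t|\lesssim\epsilon$. So $|w^t|\lesssim\eta\epsilon t$, which proves the claim.

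**(b)** Keep the cosine terms. At $s=f^{-1}(h_{\rm o})$ and $a=a^0$, put

$$k_0=-\frac{\partial_s\psi}{f'^2}=-2-2(h_{\rm o}-a^0)\frac{f''}{f'^2}.$$

The ratio $f''/f'^2$ is $-1/\tau$ for the logarithm and $(1-2h_{\rm o})/(h_{\rm o}(1-h_{\rm o}))$ for the sigmoid. In every row of the table, its magnitude is at least 10 and its sign is opposite to that of $h_{\rm o}-a^0$. Since $|h_{\rm o}-a^0|\ge0.15$, we get $1\le k_0\lesssim1$.

Define the delayed model and its lag by

$$\bar w=\mathcal E_\nu w,\qquad\Delta^t=w^t-\bar w^t .$$

They satisfy

$$\bar w^{t+1}=\bar w^t+\nu\Delta^t,\qquad\Delta^{t+1}=(1-\nu)\Delta^t-\eta v_w^t .\tag{9}$$

We will show that the oscillating bags exert a restoring force on $\Delta$.

Let $T_0=\lfloor c_K\min\{1/(\nu\epsilon^2),T_\epsilon\}\rfloor$ with $c_K\le1$. We may assume $T_0\ge1$. Since $T_\epsilon\le4\epsilon^{-4}\max_\pm D_\pm$, we have $\log(DT_0)=O(\epsilon^{-1/5})$. So events with failure probability $\exp(-\Omega_K(\epsilon^{-1/4}))$ hold simultaneously for all bags and all $t\le T_0$ with probability $1-o(1)$. We call such events *likely*.

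*Individual estimators.* The mean age of $s_i^t$ is $\omega_{i*}^tt+\sum_k\omega_{ik}^t(t-k)$. Put $L=\epsilon^{-1/4}$. The total weight of ages above $L/\nu$ has expectation at most $e^{1-L}$. By Markov's inequality it is likely at most $1/T_0$. So it is likely that every mean age is at most $2L/\nu$.

Let $t_*$ be the first time at which this age bound fails or $|\Delta^t|>\epsilon^{3/4}$. For $k\le t<t_*$, equation (9) gives

$$|w^t-w^k|\le\epsilon^{3/4}\big(2+\nu(t-k)\big),\qquad\text{and hence}\qquad|s_i^t-Z_i(w^t)|\lesssim\sqrt\epsilon .\tag{10}$$

*Group means.* Let $\bar s_j^t$ be the mean estimator in group $j$, and let $Z_j=f^{-1}(h_j)$. Then

$$\bar s_j^{t+1}=(1-\nu)\bar s_j^t+\nu Z_j(w^t)+\nu m_j^t,$$

where $m_j^t$ is a martingale difference. By (10) and Lemma 1, $m_j^t\mathbf 1_{t<t_*}$ has conditional variance proxy $O(\epsilon V)$. Its image under $\mathcal E_\nu$ has proxy $O(\nu\epsilon V)=O(K\epsilon^3)$, so it is likely at most $\epsilon$ in magnitude.

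Apart from this error, $\bar s_j^t$ is an average of the values $Z_j(w^k)$ with deterministic geometric weights. The same weights average the $w^k$ to $\bar w^t$. By (10), they average $(w^t-w^k)^2$ to $O(\epsilon^{3/2})$. Taylor's theorem therefore gives, for $t<t_*$,

$$\bar s_j^t-Z_j(w^t)=-Z_j'(w^t)\Delta^t+O(\epsilon).\tag{11}$$

*The restoring force.* Each $f(s_i^t)$ stays within $\rho$ of its level in the table, so $|\mathbb E_t\hat h^t-a^0|\le\rho$. By (3) and Lemmas 1 and 2, the martingale part of $a^t$ has proxy $O(\eta V)$. So it is likely that $|a^t-a^0|\le2\rho$.

Whatever the value of $a^t$,

$$\sum_jZ_j'\,\psi^t(Z_j)=2\sum_j(h_j-a^t)h_j'=0 .$$

Expand $\psi^t(s_i^t)$ around $Z_i(w^t)$. By (10), the quadratic terms are $O(\epsilon)$. The anchors also contribute $O(\epsilon)$. Using (11) and $\sum_jh_j'^2=2\rho^2$, we find

$$\mathbb E_tG_w^t=-\frac\beta4\sum_jZ_j'(w^t)^2\,\partial_s\psi^t(Z_j(w^t))\,\Delta^t+O(\epsilon)=(1+O(\rho))\,\lambda\Delta^t+O(\epsilon),$$

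where $\lambda=\beta k_0\rho^2/2$. Fix $\rho$ so that $\lambda\le1$ and the $O(\rho)$ term has magnitude at most $1/2$. From here on, constants may depend on $\rho$ and $K$.

*The speed limit.* Let $m^t=G_w^t-\mathbb E_tG_w^t$. Apply Lemma 2 to (9), noting that $\kappa=\nu+\eta\lambda\le2\eta\le\theta/4$ and $\eta/\kappa\le1/\lambda$. On the likely events above, for $t<\min\{t_*,T_0\}$,

$$|\Delta^{t+1}|\le\tfrac12(\pi*|\Delta|)^t+O\big(|(\pi*m)^t|+\epsilon\big).\tag{12}$$

The variable $(\pi*m)^t$ has variance proxy $O(\eta V)=O(\epsilon^2)$, so it is likely at most $\epsilon^{7/8}$ in magnitude. For small $\epsilon$, the right side of (12) is then below $\epsilon^{3/4}$. Hence $t_*>T_0$ with probability $1-o(1)$.

Summing (12) gives

$$\sum_{t\le T_0}|\Delta^t|\lesssim\sum_{t<T_0}\big(|(\pi*m)^t|+\epsilon\big).$$

The right side has expectation $O(\epsilon T_0)$, so it is $O(\epsilon T_0)$ with probability at least $3/4$. By (9), with probability at least $1/2$,

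$$\max_{t\le T_0}|w^t|\le\epsilon^{3/4}+O(\nu\epsilon T_0)\le\epsilon^{3/4}+O(c_K/\epsilon).$$

For small $c_K$ and $\epsilon$, this lies in the range of (8). ∎

### C.3 Completing the Proof

We find at most two problems such that every $t\le c_2T_\epsilon$ is *covered*, meaning that $\mathbb E\,\Psi'(w^t)^2\ge8\epsilon^2$ on one of them. Let $K=\max\{1,8/c_3^2\}$.

**Case 1: $\eta V>K\epsilon^2$.** Lemma 6(a) covers $t\le c_K/(\eta\epsilon^2)$, and Lemma 5(a) covers $t\ge C_3/\eta$. For small $\epsilon$, every $t$ is covered.

**Case 2: $\eta V\le K\epsilon^2$.** Let the active class attain $p$, and put $\mu=\min\{\eta,\gamma p\}$. One of the two problems of Lemma 6 covers

$$t\le c_K\min\{1/(\mu\epsilon^2),\,T_\epsilon\}.$$

The first and third terms of $T_\epsilon$ are $O(1/(\mu\epsilon^2))$. Let $K'$ be a large constant. There are three possibilities.

- If $\gamma q\le K'\epsilon$, the middle term is at most $K'/(\mu\epsilon^2)$, so this problem suffices.
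- If $D\le1/\epsilon$, the middle term is $qD/(S\epsilon^3)\le V/\epsilon^4$, so again this problem suffices.
- Otherwise, the bound of Lemma 5(b) is at least $c_3\gamma q-C_3(\sqrt K\epsilon+\sqrt{\gamma q\epsilon})$. This exceeds $3\epsilon$ when $K'$ is large. The problem of Lemma 5(b) then covers every $t\ge C_3/\mu$, which for small $\epsilon$ includes all remaining $t\le c_KT_\epsilon$.

One of the two problems covers $R$ with probability at least $1/2$. Since $R$ is independent of the run, $\mathbb E\,\Psi'(w^R)^2\ge4\epsilon^2$ on that problem.

In all our problems, one class mean is constant and the other is 1-Lipschitz. So (1) gives $\Psi'^2\le2\|\nabla\Phi\|^2$, which proves the second inequality. ∎

## D. Proof of Theorem 3

Use the staleness $\Lambda$ with $\gamma=1$. Let $\bar\ell=1-e^{-1/\tau}<1$ and $\ell_i(w)=\ell(Z_i(w))$. Since $0\le P_{i,j}^t\le\bar\ell^{\,j}$, the three estimates in Step 2 are bounded uniformly in $J$. By (3) and Step 5, so are $a^t$, $b^t$ and $\alpha^t$. Appendix B used the pooling estimators only through this boundedness and Lemma 4. It therefore suffices to replace that lemma.

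For a family $A=(A_i(W))_i$, let $\|A\|_{\rm BL}$ be its uniform bound plus its Lipschitz constant. Fix a class with sampling fraction $\nu=S/D$, and define

$$\mathcal M_j(A)^t=\frac1D\sum_iA_i(W^t)P_{i,j}^t .$$

Let $j\ge1$. Put $\tilde P_i^t=A_i(W^k)P_{i,j}^t$, where $k<t$ is the last visit to bag $i$, and put $\tilde P_i^t=0$ before the first visit. The class mean $U^t$ of the $\tilde P_i^t$ satisfies

$$\langle U-\mathcal M_j(A)\rangle\le\|A\|_{\rm BL}\,\bar\ell^{\,j}\Lambda .$$

By (2),

$$U^{t+1}=U^t+\frac\nu S\sum_{i\in\mathcal S^t}\big(A_i(W^t)\,\ell(\hat Z_i^t)\,P_{i,j-1}^t-\tilde P_i^t\big).$$

Since $\ell$ is affine, $\mathbb E_t\ell(\hat Z_i^t)=\ell_i(w^t)$, and no bias arises. Write $A\ell$ for the family $(A_i\ell_i)_i$. Lemma 1 gives

$$\mathcal M_j(A)=\mathcal E_\nu\mathcal M_{j-1}(A\ell)+\|A\|_{\rm BL}\,\bar\ell^{\,j}(u+r),$$

where $u$ is a noise and $\langle r\rangle\lesssim\Lambda$.

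Iterate this identity $j$ times, using $\|A\ell^k\|_{\rm BL}\lesssim(1+k)\bar\ell^{\,k}\|A\|_{\rm BL}$. For any bounded Lipschitz function $F$, telescoping gives

$$\langle\mathcal E_\nu^jF(W)-F(W)\rangle\le j\|F\|_{\rm BL}\Lambda .$$

Consequently,

$$\mathcal M_j(A)=\mathcal M_0(A\ell^j)+\|A\|_{\rm BL}\,j^2\bar\ell^{\,j}(u_j+r_j),$$

where $u_j$ is a noise and $\langle r_j\rangle\lesssim\Lambda$, uniformly in $j$.

Multiply by $\varphi_j$ and sum over $j\le J$. The series $\sum_j|\varphi_j|j^2\bar\ell^{\,j}$ converges. So for $\|A\|_{\rm BL}\lesssim1$, the class average of $A_i(W^t)\sum_{j\le J}\varphi_jP_{i,j}^t$ equals that of $A_i(W^t)\varphi(Z_i(w^t))$, plus a noise, plus a remainder of norm $O(\Lambda+\varepsilon_J)$. Here

$$\varepsilon_J=\sum_{j>J}(1+j)\bar\ell^{\,j}.$$

Every use of Lemma 4 in Appendix B involves a bounded number of such averages. Hence, if $\eta$ is at most a small constant times $\min\{p,\theta,\eta'\}$,

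$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(W^t)\|^2\lesssim\frac1{\eta T}+\eta'V+\varepsilon_J^2 .$$

A suitable $J=O(\log(1/\epsilon))$ and the stated step sizes complete the proof. ∎
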